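# THE COST OF FINDING FEASIBLE DIRECTIONS IN A CONVEX DOMAIN WITH NOISY NON-CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear minimization over a convex domain, the subsidiary problem of feasible direction methods, is studied when the constraint functions need not be convex. Their values and gradients are observed with unbiased noise of bounded variance. With convex constraint functions, about $\varepsilon^{-2}$ observations give accuracy $\varepsilon$. It is shown that convexity of the domain alone does not preserve this rate. If the dimension and the number of constraints may grow polynomially in $1/\varepsilon$, every algorithm needs order $\varepsilon^{-4}$ observations in the worst case, even when the domain is a ball cut by one hyperplane. This holds for quadratic constraints, and also for smooth constraints with exact gradients and Gaussian noise in the values. Under a quantitative Slater condition and Lipschitz continuity of the gradients, an algorithm attains the bound up to logarithmic factors. For $\nu$-Hölder gradients, the optimal exponent in the same regime is $2+2/\nu$. For a single constraint in arbitrary dimension, the exponent 2 is attainable if and only if $\nu=1$.

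**Keywords:** Optimization, stochastic approximation, feasible directions, lower bounds, non-convex representation.

## 1. INTRODUCTION

The two time-scale feasible direction method of (Tadić *et al.*, 2005) is intended for a non-convex objective on a convex feasible domain. Its fast recursion minimizes a linear function over the domain, using noisy observations of the constraints. Its analysis assumes more than convexity of the domain: each constraint function has to be convex. Three lines of work bear on whether this assumption can be dropped. Methods for convex constraint functions tolerate noise and reach accuracy $\varepsilon$ with order $\varepsilon^{-2}$ observations (see (Lan and Zhou, 2020), (Boob *et al.*, 2023)). In a derivative-free version of that setting, the number of constraints is known to cost a factor between logarithmic and polylogarithmic (Abronin *et al.*, 2026). However, these results use convexity of the functions themselves. Methods for general non-convex constraints also tolerate noise, with bounds such as $\varepsilon^{-5}$ or $\varepsilon^{-6}$ under various regularity conditions (see e.g., (Alacaoglu and Wright, 2023), (Yang *et al.*, 2025)). However, they deliver approximate Karush–Kuhn–Tucker (KKT) points rather than minima. Finally, the theory of convex sets with non-convex representation shows that, under mild conditions, the representation does not affect optimality conditions or convergence. KKT points are global minima (Lasserre, 2010), and the supporting hyperplane method converges (Serrano *et al.*, 2019). However, this theory assumes exact observations, as does the related work on hidden convex constraints (Fatkhullin *et al.*, 2025).

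In this paper, it is shown that the representation does matter under noise, and its worst-case cost is determined. For constraints with Lipschitz gradients that satisfy a quantitative Slater condition, the optimal number of observations rises from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, up to logarithmic factors. The lower bound uses polynomially many variables and constraints. With $q\ge48$ quadratic constraints in dimension $q+1$, it is of order $\min\{\sqrt q\,\varepsilon^{-2},\varepsilon^{-4}\}$, so the logarithmic dependence on $q$ is lost as well. For one constraint, Lipschitz continuity of the gradient is the exact threshold for the exponent 2 on the Hölder scale. These bounds differ in origin from those for stationarity in (Arjevani *et al.*, 2023) and (Buzaglo and Kornowski, 2026), where the objective is unknown and non-convex. Here the objective is known and linear, and the difficulty is to decide which of the nearly active constraints supports the domain. To the best of the author's knowledge, neither the separation nor the matching upper bound has appeared before.

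## 2. CONSTRAINED OPTIMIZATION PROBLEM

Let $B$ be the closed Euclidean unit ball of $R^p$, and let $f,g_1,\ldots,g_q$ be differentiable on a neighborhood of $B$. The problem is

$$\text{Minimize } f(x)\qquad \text{Subject to: } x\in B,\quad g_1(x)\le0,\ldots,g_q(x)\le0. \tag{1}$$

For linear $f$, this is the problem that determines a Frank–Wolfe direction. Let $G=[g_1\cdots g_q]^T$ and $g=\max_i g_i$. Let $D$ be the feasible domain, $f^*$ the optimal value, and $\mu(x)=\inf\{r>0:x\in rD\}$ the gauge of $D$.

For constants $M\ge1$ and $\nu\in(0,1]$, the following assumptions are made.

**A1.** $D$ is convex and $g(0)<0$. On $B$, $f$ is convex and $\|\nabla f\|\le M$.

**A2.** For all $i$ and $x,y\in B$, $\|\nabla g_i(x)\|\le M$ and $\|\nabla g_i(x)-\nabla g_i(y)\|\le M\|x-y\|^\nu$.

**A3.** $|g(x)|\ge|\mu(x)-1|/M$ for all $x\in B$.

**A4.** An observation at $x\in B$ returns estimates of $\nabla f(x)$ and of all $g_i(x)$, $\nabla g_i(x)$. Given the past, their joint law depends only on $x$. Each estimate is unbiased and has mean-square error at most $M^2$.

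*Remark.* A3 is a quantitative Slater condition. If the $g_i$ are convex, it follows from $g(0)\le-1/M$ by convexity along rays. In general, A1–A3 give $g(0)\le-1/M$, so $D$ contains the ball of radius $M^{-2}$ about the origin. Hence $\mu$ is $M^2$-Lipschitz.

An *$\varepsilon$-solution* is a point $x\in B$ with $f(x)\le f^*+\varepsilon$ and $g(x)\le\varepsilon$. An *instance* consists of the functions and the law of the observations. Algorithms may be adaptive and randomized, and their computation is unrestricted. An algorithm *solves* a family of instances with $N$ observations if, on each instance, it makes at most $N$ observations and returns an $\varepsilon$-solution with probability at least $2/3$.

*Remark.* The two time-scale recursion itself can fail on a convex domain, even without noise. On $R$, take $f(x)=-x$ and $g_1(x)=1-e^{-x}$, so that the solution is $0$. The recursion of (Tadić *et al.*, 2005) is

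$$X_{n+1}=X_n+\alpha(Y_n-X_n),\quad Y_{n+1}=Y_n+\beta(1-\lambda_ne^{-Y_n}),\quad \lambda_{n+1}=\max\{0,\lambda_n+\beta g_1(Y_n)\}.$$

Here $e^{Y_{n+1}}\ge e^{Y_n}+\beta(e^{Y_n}-\lambda_n)$ and $\lambda_{n+1}\le\lambda_n+\beta$. From zero initial values, induction gives $e^{Y_n}-\lambda_n\ge1$ and $Y_n\ge\log(1+\beta n)$. Thus $X_{\lfloor1/\alpha\rfloor}\to\infty$ as $\alpha,\alpha/\beta\to0$, while the Frank–Wolfe iterates stay at $0$. The next section concerns what no algorithm can achieve.

## 3. LOWER BOUNDS

In this section, $\nu\in(0,1]$ and $0<\varepsilon\le1/100$. All instances satisfy A1–A4 with an absolute constant $M$, and $c>0$ depends only on $\nu$. By adding unused observations, an algorithm may be assumed to make exactly $N$ of them.

The constructions share the following elements. Write $x=(t,u)\in R\times R^m$. For $1\le j\le m$ and $b\in[1/4,1/2]$, let

$$a=12\varepsilon,\qquad w=a^{1/\nu},\qquad f(x)=t,\qquad \ell(x)=au_j-t-b.$$

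In every instance, $g$ has the sign of $\ell$ and $|g|\ge|\ell|/2$. Thus $D=B\cap\{\ell\le0\}$ and $\mu(x)=\max\{\|x\|,1+\ell(x)/b\}$. Since $|\mu-1|\le|\ell|/b$ on $B$, A1 and A3 hold.

The point with $t=-b-a/2$, $u_j=-1/2$ and all other coordinates zero is feasible. An $\varepsilon$-solution therefore satisfies $au_j=\ell+t+b\le3\varepsilon-a/2$, that is,

$$u_j\le-1/4. \tag{2}$$

A point of $B$ satisfies (2) for at most 16 indices $j$.

Fix an odd $C^\infty$ function $\omega$ with $\omega(s)=s$ for $|s|\le1$, $0\le\omega'\le1$, and $\omega'(s)=0$ for $|s|\ge2$. Then $|\omega|\le2$. If a function $\varphi$ has bounded first and second derivatives, the gradient of $aw\varphi(\cdot/w)$ is $O(a)$ and has $\nu$-Hölder constant $O(aw^{-\nu})=O(1)$. This verifies A2 for (3) and (5) below.

Two familiar devices are used. Hiding a direction inside a thin slab appears in lower bounds for approximately convex functions (Singer and Vondrák, 2015), (Risteski and Li, 2016). Revealing information only with small probability appears in (Arjevani *et al.*, 2023).

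### 3.1 Many Constraints

**Theorem 1.** *Let $p=q+1$. In each case below there is a family of instances, with a fixed linear objective and with $\max_i g_i$ affine, such that every algorithm solving it with $N$ observations satisfies the stated bound.*

*(i) Let $q\ge\varepsilon^{-2-4/\nu}$. The gradients are observed exactly, the values are observed with independent standard Gaussian errors, and*
$$N\ge c\,\varepsilon^{-2-2/\nu}.$$

*(ii) Let $q\ge48$. All $g_i$ are polynomials of degree at most two, both values and gradients are noisy, and*
$$N\ge c\min\{\sqrt q\,\varepsilon^{-2},\varepsilon^{-4}\}.$$

*Proof.* Take $m=q$ and $b=1/2$. The instances are indexed by $j$, and in instance $j$ we set $g_j=\ell$.

(i) For $i\ne j$, let

$$g_i(x)=\ell(x)+aw\big(\omega(u_i/w)-\omega(u_j/w)-4\big). \tag{3}$$

Then $g_i\le\ell$, so $g=\ell$. Introduce reference functions that do not depend on $j$:

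$$g_i^0(x)=-t-b+aw\big(\omega(u_i/w)-4\big),\qquad 1\le i\le q.$$

At points with $|u_j|\le w$, each $g_i$ has the same value and gradient as $g_i^0+4awI_{\{i=j\}}$.

Let $\mathcal P_j$, $\mathcal Q_j$ and $\mathcal P_0$ be the laws of the run when the observed functions are $g_i$, $g_i^0+4awI_{\{i=j\}}$ and $g_i^0$, respectively. Let $E_j$ be the event that an observation point or the output has $|u_j|>w$. Since $w<1/4$, (2) shows that success on instance $j$ implies $E_j$.

With common random numbers, the runs under $\mathcal P_j$ and $\mathcal Q_j$ agree until the first such point has been chosen. Hence $\mathcal P_j(E_j)=\mathcal Q_j(E_j)$. By the chain rule, the Kullback–Leibler divergence between $\mathcal P_0$ and $\mathcal Q_j$ is $N(4aw)^2/2$. Pinsker's inequality gives

$$2/3\le\mathcal Q_j(E_j)\le\mathcal P_0(E_j)+2aw\sqrt N.$$

Each of the $N+1$ points has $|u_j|>w$ for at most $w^{-2}$ indices. Averaging over $j$ yields

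$$\frac23\le\frac{N+1}{qw^2}+2aw\sqrt N.$$

One of the two terms is at least $1/3$. Since $qw^2\ge(aw)^{-2}$, it follows that $N+1\ge(aw)^{-2}/36$. This proves (i).

(ii) Let $\kappa=\min\{1/4,aq^{1/4}\}$ and $d=a^2/(2\kappa)$, so that $d\le a/2$. For $i\ne j$, let

$$g_i(x)=\ell(x)-\kappa\Big(u_i-\frac a{2\kappa}\Big)^2-\kappa\Big(u_j+\frac a{2\kappa}\Big)^2. \tag{4}$$

Again $g=\ell$, and A2 holds. The reference functions are now $g_i^0=-t-b+au_i-\kappa u_i^2-d$. The differences $\Delta_i=g_i-g_i^0$ equal $-\kappa u_j^2$ for $i\ne j$, and $\kappa u_j^2+d$ for $i=j$. On $B$,

$$\max_i\big(\Delta_i^2+\|\nabla\Delta_i\|^2\big)\le\pi_j(x):=6\kappa^2u_j^2+2d^2\le1.$$

An observation at $x$ draws a Bernoulli variable $\chi$ with mean $\pi_j(x)$ and returns, for every $i$,

$$g_i^0(x)+\frac{\chi}{\pi_j(x)}\Delta_i(x),\qquad \nabla g_i^0(x)+\frac{\chi}{\pi_j(x)}\nabla\Delta_i(x).$$

These estimates are unbiased, and even the largest of their squared errors has mean at most 1.

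Until $\chi=1$ first occurs, the run coincides with a reference run that observes the $g_i^0$ exactly. The reference run does not depend on $j$. At each of its points, the average of $\pi_j$ over $j$ is at most $6\kappa^2/q+2d^2$. A union bound and (2), averaged over $j$, give

$$\frac23\le N\Big(\frac{6\kappa^2}q+\frac{a^4}{2\kappa^2}\Big)+\frac{16}q.$$

Since $q\ge48$ and $\kappa^4\le a^4q$, we get $N\ge\kappa^2/(20a^4)$. This proves (ii). ∎

*Remark.* The exponent 4 can be read from (4) with $\kappa=1/4$. For $i\ne j$, take the feasible point with $t=-b$, $u_i=2a$ and all other coordinates zero. There, $\nabla f+\nabla g_i=0$ and $g_i=-a^2$, yet $f-f^*\ge a/2$. A redundant constraint thus imitates an optimality certificate, and only a slack of order $\varepsilon^2$ shows that the certificate is false.

### 3.2 A Single Constraint

The rate $\varepsilon^{-2}$ can also be lost without redundant constraints. In the next construction, the slope of the boundary is visible at typical points only within a thin layer, whose position has to be estimated.

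**Theorem 2.** *Let $q=1$ and $p\ge1+\varepsilon^{-3/\nu}$. There is a family of instances, with a fixed linear objective and with noisy values and gradients, such that every algorithm solving it with $N$ observations satisfies*
$$N\ge c\,\varepsilon^{-2-2(1-\nu)/(3\nu)}.$$

*Proof.* Take $m=p-1$. The instances are indexed by $(j,b)$, and

$$g(x)=\ell(x)-aw\,\omega(u_j/w)\big(1-\omega'(\ell(x)/w)\big). \tag{5}$$

The second term vanishes when $|\ell|\le w$ and has magnitude at most $2aw$. Hence $|g-\ell|\le2a|\ell|\le|\ell|/2$, as required.

Let $g^0=-t-b$ and $\Delta=g-g^0$. Both $\Delta$ and $\nabla\Delta$ are $O(a)$ on $B$. Both vanish when

$$|u_j|\le w\quad\text{and}\quad|t+b|\ge3w, \tag{6}$$

because then $|\ell|>2w$. An observation returns

$$g^0(x)+\chi a^{-2}\Delta(x)+\zeta,\qquad \nabla g^0(x)+\chi a^{-2}\nabla\Delta(x),$$

where $\chi$ is Bernoulli with mean $a^2$ and $\zeta$ is an independent standard Gaussian variable. Thus A4 holds.

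Draw $j$ and $b$ independently and uniformly from their ranges. Consider the reference run, which uses the same random numbers but omits the terms containing $\chi$. It is independent of $j$ and of the Bernoulli variables. Its points are functions of the internal randomness and of $Z_k=b-\zeta_k$, $1\le k\le N$.

Let $t_n$ be the first coordinate of its $n$-th point. Given $b$, the mean $\bar Z$ of the $Z_k$ has the Gaussian density $\phi_b$ with mean $b$ and variance $1/N$. By sufficiency, the conditional law of $t_n$ given $\bar Z$ does not depend on $b$. For a fixed $t_n$, the set of $b$ with $|t_n+b|<3w$ has length at most $6w$. Since $b$ has density 4,

$$\mathcal P(|t_n+b|<3w)\le24w\int\sup_{b\in[1/4,1/2]}\phi_b(s)\,ds=24w\Big(1+\frac14\sqrt{\frac N{2\pi}}\Big)\le27w\sqrt N.$$

The first condition in (6) fails at the $n$-th reference point with probability at most $1/(mw^2)\le w$.

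The actual run leaves the reference run only if $\chi=1$ at a reference point that violates (6). Together with (2), this gives

$$2/3\le28a^2wN^{3/2}+16/m.$$

As $m\ge48$, we get $N\ge(84a^2w)^{-2/3}$, which is the claim. ∎

## 4. STOCHASTIC APPROXIMATION ALGORITHM

In this section, an algorithm that matches Theorem 1 is derived. First, it is described in terms of a procedure that supplies approximate constraint values. Then that procedure is constructed from noisy observations.

The parameters are $0<\delta\le\varepsilon\le1/2$. Let $J$ be the least integer with $M2^{-J}\le\delta/2$. Let $T$ be the power of two in $[\varepsilon^{-2},2\varepsilon^{-2})$, and let $K=\lceil8M^4\log(1/\varepsilon)\rceil$.

### 4.1 Search Directions

Define the convex functions

$$P(x)=\max\{\mu(x)-1,0\},\qquad F(x)=f(x)+2MP(x).$$

For $x\in B\setminus D$, the point $x/\mu(x)\in D$ is within distance $P(x)$ of $x$. Hence $f\ge f^*-MP$ and $g\le MP$ on $B$. It follows that $\min_BF=f^*$ and

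$$\max\{f(x)-f^*,\,g(x)\}\le F(x)-f^*,\qquad x\in B. \tag{7}$$

With exact observations, a subgradient of $\mu$ is obtained by finding the boundary along a ray and normalizing the gradient of an active constraint (see (Veinott, 1967), (Serrano *et al.*, 2019)). The following is a noisy version of this construction.

A *request* at $y\in B$ returns an estimate of $G(y)$. The point is *flagged* if some component of the estimate exceeds $\delta$. Starting from $X_0=0$, the following steps are performed for $0\le n<T$.

1. Make a request at $X_n$. If it is not flagged, set $S_n=0$ and go to step 4.

2. Start with $[r^-,r^+]=[0,1]$ and bisect $J$ times. Each time, make a request at $rX_n$, where $r$ is the midpoint. Set $r^+=r$ if the point is flagged, and $r^-=r$ otherwise. At the end, let $z=r^+X_n$, and let $i$ be a component that flagged $z$.

3. Take fresh estimates $V_0,\ldots,V_{K-1}$ of $\nabla g_i(z)$ and set

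$$S_n=R_nV_0,\qquad R_n=\frac1{4M^3}\sum_{k=0}^{K-1}\prod_{l=1}^k\Big(1-\frac{V_l^Tz}{4M^3}\Big).$$

4. Take a fresh estimate $U_n$ of $\nabla f(X_n)$. With $\Pi$ the projection onto $B$, set

$$X_{n+1}=\Pi\big(X_n-\varepsilon(U_n+2MS_n)\big).$$

The output is $\bar X=T^{-1}\sum_{n<T}X_n$. The factor $R_n$ estimates $1/(z^T\nabla g_i(z))$ by a random Neumann series, as in (Agarwal *et al.*, 2017).

### 4.2 Constraint Values

Answering each request separately to accuracy $\delta$ would cost about $\varepsilon^{-2}\delta^{-2}$ observations in total. To avoid this, values are transferred between nearby points by integrating gradient estimates. Integration of noisy derivatives is used for variance reduction in (Arjevani *et al.*, 2020). Reference points on several scales are used to maintain linear maps in (Carmon *et al.*, 2024).

If $\tau$ is uniform on $[0,1]$ and $V$ estimates $\nabla g_i(y'+\tau(y-y'))$, then

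$$V^T(y-y') \tag{8}$$

has mean $g_i(y)-g_i(y')$ and second moment at most $2M^2\|y-y'\|^2$. One observation gives such a sample for all $i$.

The procedure keeps lists $\mathcal N_0,\ldots,\mathcal N_J$, initially empty. Each entry is a point together with a stored vector in $R^q$. A request at $y$ is processed for $l=0,\ldots,J$ in turn:

- If $\mathcal N_l$ contains a point within distance $2^{-l}$ of $y$, let $y_l$ be the first such point.
- Otherwise, append $y_l=y$ to $\mathcal N_l$. For $l=0$, store a fresh estimate of $G(y)$. For $l\ge1$, store the vector of $y_{l-1}\in\mathcal N_{l-1}$ plus a fresh estimate of $G(y)-G(y_{l-1})$ based on (8).

The answer is the vector stored with $y_J\in\mathcal N_J$.

Let $\eta=\delta/(2J+2)$. Each fresh estimate at level $l$ is the componentwise median of $\lceil8\log(10qT(J+1)^2)\rceil$ averages, each of $\lceil32M^24^{-l}\eta^{-2}\rceil$ independent samples.

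## 5. UPPER BOUNDS

In this section, $C$ denotes constants that depend only on $M$ and $\nu$, and $L=\log(1/\varepsilon)$.

**Theorem 3.** *Let A1–A4 hold, and let $0<\varepsilon\le1/2$. Choose $\theta$ according to any of the following cases that applies:*

*(a) $\theta=1+1/\nu$, with no further assumption;*

*(b) $\theta=1/\nu$, if each set $\{x\in B:g_i(x)\le0\}$ is convex, and in particular if $q=1$;*

*(c) $\theta=1$, if each $g_i$ is quasi-convex on $B$.*

*Then, in every dimension, an $\varepsilon$-solution can be found with probability at least $2/3$ using at most*
$$C\,\varepsilon^{-2\theta}L^7\log(q/\varepsilon)$$
*observations.*

*Remark.* Fix $M$ at least as large as the constant of Section 3. Theorems 1(i) and 3(a) determine the worst-case exponent $2+2/\nu$ when $q$ is a sufficiently large power of $1/\varepsilon$. For $\nu=1$, Theorem 1(ii) shows that $q=\lceil\varepsilon^{-4}\rceil$ is enough. Case (c) includes convex constraints, so the separation holds within one observation model. For $q=1$, Theorems 2 and 3(b) show that the exponent 2 is attainable uniformly in the dimension exactly when $\nu=1$. The exact exponent is not determined here for fixed $q\ge2$, or for $q=1$ and $\nu<1$.

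For the proof, the algorithm of Section 4 is run with $\delta=\varepsilon^\theta$, so that $J\le CL$. It suffices to obtain a $C\varepsilon$-solution for all sufficiently small $\varepsilon$, and then to rescale $\varepsilon$.

Call a fresh estimate of Section 4.2 *inaccurate* if some component has error greater than $\eta$. A sample at level $l$ has variance at most $8M^24^{-l}$ in each component. By Chebyshev's inequality, a component of an average has error greater than $\eta$ with probability at most $1/4$. Hoeffding's inequality and a union bound over the components then show that, given the past, an estimate is inaccurate with probability at most $1/(10T(J+1)^2)$.

Define the *corrected run* by replacing every inaccurate estimate with its exact value. There are at most $T(J+1)^2$ fresh estimates, so the actual and corrected runs coincide with probability at least $9/10$. In the corrected run, every component of every answer has error at most $(J+1)\eta+M2^{-J}\le\delta$. The next three lemmas concern this run.

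**Lemma 1.** *Let $E_n$ denote expectation conditional on everything before step 3 of iteration $n$. Then $E_n\|S_n\|^2\le C$, and*
$$P(y)\ge P(X_n)+(E_nS_n)^T(y-X_n)-C\varepsilon,\qquad y\in B.$$

*Proof.* If $X_n$ is not flagged, then $g(X_n)\le2\delta$. By A3, $P(X_n)\le2M\delta$, and the claim holds with $S_n=0$.

Otherwise, throughout the bisection,

$$g(r^-X_n)\le2\delta,\qquad g(r^+X_n)>0. \tag{9}$$

At its end, $0<g_i(z)\le g(z)\le3\delta$. Thus $1<\mu(z)\le1+3M\delta$, and $\bar z=z/\mu(z)\in D$ is within distance $3M\delta$ of $z$. Let $v=\nabla g_i(z)$ and $\sigma=v^Tz$. We first show that

$$\sigma\ge\frac1{2M},\qquad v^T(y-z)\le C\varepsilon\quad\text{for all }y\in D. \tag{10}$$

For $y\in D$ and $\tau\in(0,1]$, convexity of $\mu$ and A3 give

$$g_i((1-\tau)\bar z+\tau y)\le-\tau(1-\mu(y))/M.$$

Replacing $\bar z$ by $z$ changes the left side by at most $C\delta$. On the other hand, A2 and $g_i(z)>0$ give

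$$g_i((1-\tau)z+\tau y)\ge\tau v^T(y-z)-4M\tau^{1+\nu}.$$

Taking $\tau=\delta^{1/(1+\nu)}$, we obtain

$$v^T(y-z)\le-(1-\mu(y))/M+C\delta^{\nu/(1+\nu)}.$$

With $y=0$ and $\varepsilon$ small, this proves the first part of (10) in all three cases. It also proves the second part in case (a).

In case (b), $g_i$ has a zero $z'$ on the segment from $\bar z$ to $z$. Convexity of $B\cap\{g_i\le0\}$ gives $(\nabla g_i(z'))^T(y-z')\le0$. Hence $v^T(y-z)\le C\delta^\nu=C\varepsilon$. In case (c), $g_i(y)\le0<g_i(z)$ gives $v^T(y-z)\le0$ directly. This proves (10).

Put $s=v/\sigma$. By (10), $s^Ty\le1+C\varepsilon$ on $D$. By homogeneity, $s^Ty\le\mu(y)+C\varepsilon$ on $B$. Moreover, $\mu(X_n)>1$ and

$$s^TX_n=\mu(X_n)/\mu(z)\ge\mu(X_n)-C\delta.$$

Since $P(y)\ge\mu(y)-1$, the asserted inequality holds with $s$ in place of $E_nS_n$.

It remains to compare the two. The $V_l$ are conditionally independent, and $1/(2M)\le\sigma\le M$. Therefore

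$$E_nS_n=\Big(1-\big(1-\tfrac{\sigma}{4M^3}\big)^K\Big)s,\qquad\text{so}\qquad\|E_nS_n-s\|\le2M^2\varepsilon.$$

Also, $E_n(V_l^Tz)^2\le2M^2$ gives

$$E_n\Big(1-\frac{V_l^Tz}{4M^3}\Big)^2\le1-\frac{\sigma}{4M^3}.$$

By Minkowski's inequality and summation of a geometric series, $(E_nR_n^2)^{1/2}\le2/\sigma\le4M$. Hence $E_n\|S_n\|^2\le32M^4$. ∎

The cost of the requests depends on how widely the iterates spread. This is measured by

$$Q=\max\sum_k\|X_{n_{k+1}}-X_{n_k}\|^2,$$

where the maximum is over all increasing sequences in $\{0,\ldots,T\}$. The next proof combines the suffix-averaging argument of (Shamir and Zhang, 2013) with the dyadic decomposition behind the Rademacher–Menshov inequality.

**Lemma 2.** *$E(F(\bar X))-f^*\le C\varepsilon$ and $E(Q)\le CL^3$.*

*Proof.* Let $y\in B$ be any point determined before iteration $n$. Lemma 1, convexity of $f$ and non-expansiveness of $\Pi$ give

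$$E\|X_{n+1}-y\|^2\le E\|X_n-y\|^2-2\varepsilon E\big(F(X_n)-F(y)\big)+C\varepsilon^2. \tag{11}$$

Let $e_n=E(F(X_n))-f^*\ge0$. Summing (11) with $y$ a minimizer of $F$ gives $\sum_{n<T}e_n\le C/\varepsilon$. The first claim follows by convexity.

Next, take $y=X_m$ and sum from $m$ to $n<T$:

$$E\|X_{n+1}-X_m\|^2\le2\varepsilon\sum_{k=m}^n(e_m-e_k)+C\varepsilon^2(n-m+1). \tag{12}$$

Fix $n$, and let $\bar e_m$ be the average of $e_m,\ldots,e_n$. The left side of (12) is non-negative, so $\bar e_m\le e_m+C\varepsilon$. For $m<n$, this gives

$$(n-m)\bar e_{m+1}=(n-m+1)\bar e_m-e_m\le(n-m)\bar e_m+C\varepsilon.$$

Dividing by $n-m$ and summing over $m$ yields

$$e_n=\bar e_n\le\frac{C}{\varepsilon(n+1)}+C\varepsilon L.$$

Let $h\le T$ be a power of two. For $1\le k<T/h$, this bound and (12) give

$$E\|X_{(k+1)h}-X_{kh}\|^2\le2\varepsilon he_{kh}+C\varepsilon^2h\le C/k+C\varepsilon^2hL.$$

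For $k=0$, the left side is at most 4. Thus the expected squared increments over the dyadic intervals of length $h$ sum to at most $CL$. Over all dyadic intervals, they sum to at most $CL^2$.

Every integer interval in $[0,T]$ splits into at most $2(1+\log_2T)$ dyadic intervals, and non-overlapping intervals use different pieces. By the Cauchy–Schwarz inequality, $Q$ is at most $2(1+\log_2T)$ times the sum of all squared dyadic increments. This proves the second claim. ∎

**Lemma 3.** *At the end of the run, $|\mathcal N_l|\le CL(1+Q)4^l$ for $0\le l\le J$.*

*Proof.* Let $\rho=2^{-l}/4$, and note that $\delta\le C\rho$. Select $X_0$, and then repeatedly select the first iterate farther than $\rho$ from the last selected one. At most $1+Q/\rho^2$ iterates are selected, and every iterate is within $\rho$ of one of them.

The function $r^*(x)=1/\max\{1,\mu(x)\}$ is $M^2$-Lipschitz. During a bisection, (9) and A3 give $r^+>r^*(X_n)$ and $r^-\le r^*(X_n)+2M\delta$. Number the requests of iteration $n$ by $k=0,\ldots,J$. Request $k$, if made, is at a point $rX_n$, where $r\in[0,1]$ is a multiple of $2^{-k}$ and

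$$|r-r^*(X_n)|\le2^{-k}+2M\delta.$$

Fix $k$ and a selected iterate $x$. If $\|X_n-x\|\le\rho$, then $|r-r^*(x)|\le2^{-k}+C\rho$. With at most two exceptions, such multiples of $2^{-k}$ lie within $C\rho$ of $r^*(x)$. They are therefore covered by $C$ intervals of radius $\rho$, and the corresponding requests are covered by $C$ balls of radius $2\rho$.

Hence all requests are covered by $C(J+1)(1+Q/\rho^2)$ balls of diameter $2^{-l}$. Distinct points of $\mathcal N_l$ are more than $2^{-l}$ apart, so each ball contains at most one of them. ∎

*Proof of Theorem 3.* Since $\delta\le C2^{-J}$, an entry of $\mathcal N_l$ costs at most $C4^{-l}L^2\delta^{-2}\log(q/\varepsilon)$ observations. By Lemma 3, all the lists together cost at most

$$C(1+Q)L^4\delta^{-2}\log(q/\varepsilon).$$

Steps 3 and 4 add at most $T(K+1)\le CL\varepsilon^{-2}$ observations.

By Lemma 2 and Markov's inequality, each of the events $F(\bar X)-f^*\le C\varepsilon$ and $Q\le CL^3$ has probability at least $9/10$ in the corrected run. With probability at least $7/10$, both occur and the actual run coincides with the corrected one. In that case the stated budget is respected, and (7) shows that $\bar X$ is a $C\varepsilon$-solution. Stopping the algorithm when the budget is exhausted makes the bound on the number of observations deterministic. ∎

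*Remark.* If $x$ is an $\varepsilon$-solution, A3 shows that $x/(1+M\varepsilon)$ is exactly feasible, and its objective error is at most $C\varepsilon$. The algorithm therefore produces true feasible directions. If the constraint values are observed exactly, the lists are unnecessary and $CL\varepsilon^{-2}$ observations suffice under A1–A4, even with noisy gradients. Together with Theorem 1(i), this shows that noise in the constraint values is both necessary and sufficient for the increase in the worst-case exponent.
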